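\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\mathrm{d}}

\title{The Price of Latent Space Consistency in Wasserstein Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Wasserstein Autoencoder (WAE) has to give its codes a prescribed law and to regenerate its input from them. We determine, up to constant factors, how well these tasks can be done together when the latent dimension $k$ is smaller than the dimension of the data. The encoder is any $L$-Lipschitz function of the input and of Gaussian noise, the decoder is unrestricted, and the latent law is a bi-Lipschitz image of a uniform cube. If the latent law is enforced in total variation, Jensen--Shannon or Kullback--Leibler divergence, the optimal reconstruction error has order $L^{-k}$. If it is enforced in Maximum Mean Discrepancy or Wasserstein distance, with any sufficiently small positive tolerance, the optimal error has order $L^{-k^2}$. Neither exponent depends on the dimension of the data. For $k\ge2$, the two standard versions of the WAE therefore have different optimal values, however large the penalty. The lower bounds use the Borsuk--Ulam theorem and Gromov's topological overlap method, and are matched by explicit encoders. On closed manifolds, the first law can persist up to almost twice the intrinsic dimension.
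\end{abstract}

\section{Introduction}

The Wasserstein Autoencoder \cite{WAE} trains an encoder and a decoder with two aims. The decoded code should be close to the input, and the law of the code should be close to a fixed latent law $\rho$ on $\R^k$. The second aim is enforced either by the Jensen--Shannon divergence (JS), which gives WAE-GAN, or by a Maximum Mean Discrepancy (MMD), which gives WAE-MMD.

Chakrabarty and Das \cite{CD} began the statistical study of whether both aims can be met at once. Their guarantees hold up to an unspecified latent margin $\lambda^*$, which reappears in the regeneration error. They leave open whether this margin can be made to vanish. They also ask for a comparison of the JS and MMD architectures, between which they know of no theoretical difference in favour of MMD. Their decoder comes from a transport map between spaces of equal dimension, so the effect of an actual compression is not quantified.

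We answer both questions for the original WAE objective under compression. Some restriction on the networks is needed, since any two atomless laws are related by a measurable isomorphism. We bound only the Lipschitz constant $L$ of the encoder, which is the property used in \cite{CBD} to obtain information preservation. This bound alone costs nothing: an encoder can write the digits of its input at a very small scale, and the infimum of the reconstruction error is zero. Any positive error is thus the price of latent consistency.

Our findings are as follows.
\begin{itemize}
\item Under total variation (TV), JS and similar divergences, the price has order $L^{-k}$ (Theorem \ref{thm:strong}). This order is attained with latent margin exactly zero. For no finite $L$ can both errors be made arbitrarily small.

\item Under MMD and Wasserstein distances, the price has order $L^{-k^2}$ (Theorem \ref{thm:weak}). For $W_1$ we also find the tolerance at which it drops to zero, namely $L^{1-k^2}$ up to constants.

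\item For $k\ge2$, the MMD and Wasserstein formulations have a duality gap. Their value stays of order $L^{-k^2}$ as the penalty tends to infinity, while the exact constraint costs $L^{-k}$ (Corollary \ref{cor:gap}).

\item The $L^{-k}$ law gives a minimax rate for learning both tasks from $n$ samples (Corollary \ref{cor:sample}). It can also hold well above the intrinsic dimension $m$, up to $k=2m-1$ for some manifolds (Theorem \ref{thm:manifold}).
\end{itemize}

\section{Related Work}

The analysis in \cite{CD} concerns mainly the $f$-WAE of \cite{HNW}, in which only the law of the reconstruction is compared with the input law. It is extended to MMD penalties and neural networks in \cite{CBD}. Chakraborty and Bartlett \cite{CB} obtain rates for the original objective that depend on the intrinsic dimension. They assume that a H\"older pair with zero loss exists. These works bound the error of trained models, whereas we determine the optimal value itself in a setting where it is positive. The effect of a mismatch of dimensions was studied empirically in \cite{RST}.

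Topological obstructions to autoencoding are discussed in \cite{Batson}. Kvalheim and Sontag \cite{KS} confine them to a set of small measure when $k$ is at least the intrinsic dimension. They observe that a Lipschitz bound on the whole autoencoder bounds this measure from below. Stable manifold widths \cite{CDPW} constrain both networks, and \cite{Salmona} constrains the generator. Waist inequalities were applied to dimension reduction in \cite{Lui}. In analog compression \cite{WV,ABDKR} the decoder may be arbitrary, but the code has no prescribed law. We know of no earlier sharp bound for an arbitrary decoder under a latent constraint, and of no earlier separation between the optimal values of WAE-GAN and WAE-MMD.

Several of our tools are borrowed. Averaging the Borsuk--Ulam theorem over random spheres is a known way to prove waist inequalities; see \cite{AHK}. Our second lower bound adapts Gromov's proof of the topological overlap theorem \cite{Gromov}, as explained in \cite{Karasev,DKW}. The Gaussian rotation that makes our bounds independent of the amount of noise is due to Maurey and Pisier \cite{Pisier}. Lemma \ref{lem:flat} is a Calder\'on--Zygmund decomposition \cite{Stein}, and Lemma \ref{lem:mark} is a dimension count of the kind used in \cite{WV,ABDKR}. The closest relatives of our main construction are the maps with many small fibres of Alpert and Guth \cite{AG}. Those factor through trees and have no prescribed image law or Lipschitz constant. We have to control both.

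\section{Preliminaries}

\subsection{Notations}

The input space $\X\subset\R^d$ is compact and carries the input law $\mu$. The latent law on $\R^k$ is $\rho$. Norms are Euclidean, $B(z,r)$ is an open ball, and $T_\#\mu$ is a pushforward. We write $U_m$ for the uniform law on $[0,1]^m$ and $\gamma_q$ for the standard Gaussian law on $\R^q$. The normal distribution function $\Phi$ acts coordinatewise. It is $1$-Lipschitz and $\Phi_\#\gamma_q=U_q$, so an encoder with Gaussian noise may also use uniform noise. The total mass of a positive measure $\sigma$ is $\|\sigma\|$. The upper box dimension is denoted by $\overline{\dim}$.

The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve constants that may depend on $k$, $\mu$, $\rho$, the cost and the discrepancy. They never depend on $L$, the encoder, the decoder or the number of noise variables.

\begin{definition}[Lipschitz Encoders]
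The class $\mathscr E_L$ consists of all $L$-Lipschitz maps $E:\X\times\R^q\to\R^k$, with $q\ge0$ arbitrary. The code of $X\sim\mu$ is $Z=E(X,\xi)$, where $\xi\sim\gamma_q$ is independent of $X$. Its law is $\nu_E$. A decoder is any Borel map $D:\R^k\to\R^d$.
\end{definition}

\begin{definition}[Strong and Weak Discrepancies]
Let $\Omega(\nu,\rho)\in[0,\infty]$, with $\Omega(\rho,\rho)=0$. We call $\Omega$ \emph{strong} if $\|(\nu-2\rho)_+\|\le C\,\Omega(\nu,\rho)$ for all laws $\nu$. We call it \emph{weak} if $\Omega(\nu_j,\rho)\to0$ implies that $\nu_j\to\rho$ weakly, and the converse holds for laws supported in a common compact set.
\end{definition}

An $f$-divergence with $f\ge0$, $f(1)=0$ and $f(2)>0$ is strong, because $f(u)\ge f(2)(u-1)$ for $u\ge2$. This covers TV, JS, Kullback--Leibler and squared Hellinger. The distances $W_p$, $1\le p<\infty$, are weak. So are the MMDs of the Gaussian, Laplace and inverse multiquadric kernels \cite{Sri}, and their squares.

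\subsection{Gaussian Simplices: A Brief Exposition}

Let $\Delta_j=\{a\in S^j: a_0,\dots,a_j\ge0\}$ be the spherical simplex. For independent $G_0,\dots,G_j\sim\gamma_N$, put $W(a)=\sum_i a_iG_i$. Then $W(a)\sim\gamma_N$ for each $a\in S^j$. The derivative of $W$ along a unit tangent vector at $a$ also has law $\gamma_N$, and it is independent of $W(a)$.

Let $H:\R^N\to\R^l$ be $A$-Lipschitz. It is almost surely differentiable at $W(a)$. Given $W(a)$, each unit directional derivative of $H\circ W$ is a centred Gaussian vector in $\R^l$ with covariance at most $A^2I$. Hence
\begin{equation}\label{eq:rot}
\EE\big[\,\|\nabla(H\circ W)(a)\|^p\;\big|\;W(a)\big]\le C_{j,l,p}\,A^p ,
\end{equation}
with a constant that does not depend on $N$.

\begin{definition}[Regular Field]
Let $K$ be a closed Riemannian manifold or a spherical simplex. A random Lipschitz map $F:K\to\R^l$ is \emph{$A$-regular} if $\EE[\,\|\nabla F(a)\|^{k+1}\mid F(a)]\le A^{k+1}$ for almost every $a\in K$.
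\end{definition}

\subsection{Problem Setup}

For a cost $c$, the reconstruction error of an encoder is
\[
R(E)=\inf_D\ \EE\,c\big(X,D(Z)\big).
\]
The WAE problem has a constrained and a penalized form,
\begin{align*}
\mathcal R_\Omega(L,t)&=\inf\{R(E): E\in\mathscr E_L,\ \Omega(\nu_E,\rho)\le t\},\\
\mathcal V_\Omega(L,\lambda)&=\inf\{R(E)+\lambda\,\Omega(\nu_E,\rho): E\in\mathscr E_L\}.
\end{align*}
For all $t\ge0$ and $\lambda>0$, the definitions give
\begin{equation}\label{eq:lagr}
\min\{\mathcal R_\Omega(L,t),\lambda t\}\le\mathcal V_\Omega(L,\lambda)\le\mathcal R_\Omega(L,t)+\lambda t .
\end{equation}
Here each input is compared with its own reconstruction, as in \cite{WAE} and in equation (1) of \cite{CD}. Our lower bounds do not concern the $f$-WAE relaxation, in which the code is allowed to be independent of the input.

\section{Theoretical Analysis}

We treat strong discrepancies first and weak ones second. Both parts use the following assumptions.

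\begin{assumption}\label{as:mu}
(i) $\mu(B(x,r))\le Cr^2$ for all $x$ and $r$. (ii) There are $m>k$, $b>0$ and a bi-Lipschitz embedding $\iota:[0,1]^m\to\X$ such that $\mu\ge b\,\iota_\#U_m$.
\end{assumption}

This holds for any bounded density on a convex body or a compact submanifold of dimension $m>k$, provided that it is bounded below on some open subset. In particular it holds for the H\"older densities of \cite{CD} when $k<d$.

\begin{assumption}\label{as:rho}
$\rho=\Theta_\#U_k$ for a bi-Lipschitz embedding $\Theta:[0,1]^k\to\R^k$.
\end{assumption}

Examples are the uniform law on a cube, the uniform law on a ball \cite{GHKR}, and a standard Gaussian truncated to a box. Fix $\Lambda\ge1$ with $\rho\le\Lambda\,\Leb$. The lower bounds use only this inequality, so they hold for Gaussian latent laws too.

\begin{assumption}\label{as:c}
The cost $c:\X\times\R^d\to[0,\infty)$ is Borel and bounded on $\X\times\X$. Moreover $c(x,x)=0$, and $\inf\{c(x,y):|x-y|\ge\delta\}>0$ for every $\delta>0$.
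\end{assumption}

Thus $c$ may be $|x-y|$, $|x-y|^2$ or $1\{x\ne y\}$. The exponents will not depend on this choice. Our lower bounds produce errors of a fixed size, and our encoders allow exact recovery outside a rare event.

\begin{theorem}\label{thm:strong}
Let Assumptions \ref{as:mu}--\ref{as:c} hold and let $\Omega$ be strong. There is a constant $C$ such that, for all $L\ge C$, $0\le t\le L^{-k}/C$ and $\lambda\ge1$,
\[
\mathcal R_\Omega(L,t)\asymp\mathcal V_\Omega(L,\lambda)\asymp L^{-k}.
\]
\end{theorem}

The proof uses four lemmas. All lemmas are proved in the Appendix. The first bounds the probability that a regular field visits a small ball.

\begin{lemma}\label{lem:hit}
Let $F:K\to\R^l$ be $A$-regular, with $j=\dim K\le k$. For $z\in\R^l$ and $0<s\le A$,
\[
\PP\big(\dist(z,F(K))\le s\big)\le C_{K,k}\,(A/s)^j\,\sup_{a\in K}\PP\big(|F(a)-z|\le2s\big).
\]
\end{lemma}

The second removes the peaks of a latent law, while changing the code only rarely.

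\begin{lemma}\label{lem:flat}
Let $Z\in\R^l$ have law at most $\Lambda'\Leb+\sigma$, where $\Lambda'\ge1$ and $\|\sigma\|\le1$. Let $\eta\sim U_l$ be independent of $Z$. There is a $C_l$-Lipschitz function $Z^*$ of $(Z,\eta)$ that has density at most $C_l\Lambda'$ and satisfies $\PP(Z^*\ne Z)\le C_l\|\sigma\|$.
\end{lemma}

The third writes the input into a single real number.

\begin{lemma}\label{lem:digits}
Under Assumption \ref{as:mu}(i), for each $J\ge1$ there are a compact $\mathcal A\subset\X$ with $\mu(\mathcal A)\ge1-C/J$ and $CJ$-Lipschitz maps $\psi,f:\X\to[0,1]$ such that:

(a) $\psi$ is injective on $\mathcal A$, and $\overline{\dim}\,\psi(\mathcal A)\le1/2$;

(b) $f$ agrees on $\mathcal A$ with a Borel map $f_*$ for which $f_*(X)\sim U_1$ and $X$ is almost surely a Borel function of $f_*(X)$.
\end{lemma}

The fourth folds a wide and thin sheet into the unit cube.

\begin{lemma}\label{lem:fold}
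For each odd $M\ge3$ there is a $C$-Lipschitz, volume-preserving map
\[
P_M:[0,M]^{k-1}\times[0,M^{1-k}]\to[0,1]^k
\]
that is injective outside a null set.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
\emph{Step 1: antipodal pairs of inputs.} The lower bound uses only the following objects.
\begin{itemize}
\item[(P1)] A closed $k$-manifold $K$ with a free smooth involution $a\mapsto-a$, such that every continuous odd map $K\to\R^k$ has a zero; and a smooth odd map $\omega$ from $K$ to some sphere $S^r$.
\item[(P2)] A Lipschitz map $\mathsf x:K\times\R^l\to\X$ and a number $\delta>0$, such that $\mathsf x(a,\cdot)_\#\gamma_l\le C\mu$ and $|\mathsf x(a,g)-\mathsf x(-a,g')|\ge4\delta$ for all $a,g,g'$.
\end{itemize}
Under Assumption \ref{as:mu}(ii), take $K=S^k\subset\R^m$, $\omega(a)=a$, $l=m$ and
\[
\mathsf x(a,g)=\iota\Big(\tfrac12(1,\dots,1)+\tfrac14a+\tfrac1{4m}\Phi(g)\Big).
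\]
Then (P1) is the Borsuk--Ulam theorem. For $a$ and $-a$ the arguments of $\iota$ are at least $1/4$ apart, and each is uniform on a cube of fixed size. This gives (P2).

\emph{Step 2: codes with bounded density.} Suppose that $E\in\mathscr E_L$ and $\nu_E\le\Lambda'\Leb$. For $w=(g,\xi)\in\R^{l+q}$ put $H(a,w)=E(\mathsf x(a,g),\xi)$. With independent $G,G_0,\dots,G_r\sim\gamma_{l+q}$, define
\[
W(a)=\frac1{\sqrt2}\Big(G+\sum_i\omega_i(a)G_i\Big),\qquad F(a)=H(a,W(a))-H(-a,W(-a)).
\]
The vectors $W(a)$ and $W(-a)$ are independent standard Gaussians. The derivatives of $\omega$ are orthogonal to $\omega$, so the derivatives of $W$ at $\pm a$ are independent of this pair. As in \eqref{eq:rot}, $F$ is $CL$-regular. It is also odd, so it always has a zero.

Let $(X',Z')$ be an independent copy of $(X,Z)$. Lemma \ref{lem:hit} and (P2) give, for small $s$,
\[
1\le C(L/s)^k\,\PP\big(|Z-Z'|\le2s,\ |X-X'|\ge4\delta\big).
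\]
Partition $\X$ into finitely many Borel sets $A_i$ of diameter at most $\delta$. Let $p_i$ be the density of the measure $\PP(Z\in\cdot\,,X\in A_i)$. Call $(i,j)$ \emph{far} if $\dist(A_i,A_j)\ge2\delta$. The last probability is at most
\[
\sum_{\text{far}}\int_{|y|\le2s}\int p_i(z)p_j(z+y)\,dz\,dy .
\]
The $p_i$ belong to $L^2$, so the inner integral is continuous in $y$. Letting $s\to0$ yields
\[
1\le CL^k\int\sum_{\text{far}}p_i(z)p_j(z)\,dz .
\]
Given a decoder $D$, let $I(z)=\{i:\dist(D(z),A_i)\ge\delta\}$. Each far pair has a member in $I(z)$. The integrand is therefore at most $2\Lambda'\sum_{i\in I(z)}p_i(z)$. We conclude that
\begin{equation}\label{eq:collision}
\PP\big(|X-D(Z)|\ge\delta\big)\ge\frac1{C\Lambda'L^k}.
\end{equation}

\emph{Step 3: arbitrary codes.} For any $E\in\mathscr E_L$ with $L\ge1$, we have $\nu_E\le2\Lambda\,\Leb+\sigma$, where $\sigma=(\nu_E-2\rho)_+$. The code $Z^*$ of Lemma \ref{lem:flat} comes from an encoder in $\mathscr E_{CL}$. Applying \eqref{eq:collision} to it gives
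\[
\PP\big(|X-D(Z)|\ge\delta\big)+C\,\Omega(\nu_E,\rho)\ge L^{-k}/C .
\]
With Assumption \ref{as:c} and \eqref{eq:lagr}, this proves both lower bounds.

\emph{Step 4: a matching encoder.} Let $M\ge3$ be odd, and apply Lemma \ref{lem:digits} with $J=M^k$. The law of $f(X)$ is at most $\Leb+\sigma$ with $\|\sigma\|\le\mu(\X\setminus\mathcal A)\le CM^{-k}$. Lemma \ref{lem:flat} in dimension one gives a variable $Y$ with density at most $C$ and $\PP(Y\ne f_*(X))\le CM^{-k}$.

Let $V=F_Y(Y)$, where $F_Y$ is the distribution function of $Y$. Then $V\sim U_1$, and $V$ is a $CM^k$-Lipschitz function of $X$ and one noise variable. It determines $Y$ almost surely. With independent noise $u\sim U_{k-1}$, put
\[
Z=\Theta\big(P_M(Mu,\ M^{1-k}V)\big).
\]
This encoder is $CM$-Lipschitz, and $Z$ has law exactly $\rho$. Almost surely $Z$ determines $V$. Hence some $\X$-valued decoder satisfies $\PP(D(Z)\ne X)\le CM^{-k}$. Taking $M\asymp L$ finishes the proof.
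\end{proof}

The lower bound applies to every realization of a trained model. For instance, a rate $n^{-1/2}$ for both population errors requires $L\gtrsim n^{1/(2k)}$. For exact regeneration the full minimax rate follows.

\begin{corollary}\label{cor:sample}
Let $m>k$ and $\alpha>0$, and let $\rho$ satisfy Assumption \ref{as:rho}. Let $\mathcal H$ be the class of laws on $[0,1]^m$ whose densities are at least $1/2$ and have $\alpha$-H\"older norm at most $2$. Then, for $L\ge C$,
\[
\inf_{\hat E,\hat D}\ \sup_{\mu\in\mathcal H}\ \EE\Big[\PP_{X,\xi}\big(\hat D(\hat E(X,\xi))\ne X\big)+\|\nu_{\hat E}-\rho\|_{TV}\Big]\asymp L^{-k}+n^{-\frac{\alpha}{2\alpha+m}} .
\]
The infimum is over pairs computed from $n$ independent samples of $\mu$, with $\hat E\in\mathscr E_L$.
\end{corollary}

We now turn to weak discrepancies. The argument above breaks down, since a law that is weakly close to $\rho$ may be singular. Distant inputs can then have nearby codes and still be told apart. One might expect the price to disappear, or to return to $L^{-k}$ as the tolerance shrinks. For $k\ge2$, neither happens.

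\begin{theorem}\label{thm:weak}
Let Assumptions \ref{as:mu}--\ref{as:c} hold and let $\Omega$ be weak. There is a constant $C$ such that, for each $L\ge C$, there is $t_L>0$ with
\[
\mathcal R_\Omega(L,t)\asymp L^{-k^2}\qquad\text{uniformly in }0<t\le t_L .
\]
For $\Omega=W_1$ one can take $t_L=L^{1-k^2}/C$, and $\mathcal R_{W_1}(L,t)=0$ when $t\ge CL^{1-k^2}$. For $W_1$ and for the MMD of the Laplace kernel $e^{-|z-z'|}$, we have $\mathcal V_\Omega(L,\lambda)\asymp L^{-k^2}$ uniformly in $\lambda\ge1$.
\end{theorem}

The exponent can be understood as follows. A latent ball of radius $s$ has mass about $s^k$. If the encoder sent a large set of codimension $k-1$ into it, the ball would receive mass about $(s/L)^{k-1}$. This is impossible for $s\ll L^{1-k}$. At that scale the encoder must therefore behave somewhere like a projection onto $k$ coordinates, and it loses information on a set of mass $(s/L)^k\approx L^{-k^2}$. The next lemma makes this precise.

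\begin{lemma}\label{lem:overlap}
Let $H:\R^N\to\R^k$ be Lipschitz and let $G_0,\dots,G_k\sim\gamma_N$ be independent. Put
\[
\Sigma_j=\Big\{H\Big(\sum_{i\le j}a_iG_i\Big):a\in\Delta_j\Big\},\qquad \kappa=\frac1{2(2k+1)^k},\qquad\epsilon=\frac{\kappa}{2k+4}.
\]
Suppose that $\PP(\Sigma_{k-1}\cap Q\ne\emptyset)\le\epsilon$ for every closed cube $Q$ of side $2s$. Then some cube $Q_*$ of side $s$ satisfies $\PP(Q_*\subset\Sigma_k)\ge\kappa/2$.
\end{lemma}

For the upper bound we first build a sampler. It approximates $\rho$ arbitrarily well, although it nearly always lands in a set of dimension $k-1$.

\begin{lemma}\label{lem:sampler}
Let $k\ge2$ and $M\ge2$, and let Assumption \ref{as:rho} hold. There are $q\ge1$, $CM$-Lipschitz maps $\Psi_J:\R^q\to\operatorname{Supp}(\rho)$, and compact sets $\Gamma_J$ with $\overline{\dim}\,\Gamma_J\le k-1$, for $J=0,1,2,\dots$, such that for $\xi\sim\gamma_q$:

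(a) $\PP(\Psi_J(\xi)\notin\Gamma_J)\le CM^{-k^2}$ for all $J$, and $(\Psi_J)_\#\gamma_q\to\rho$ weakly as $J\to\infty$;

(b) $\Psi_0(\xi)\in\Gamma_0$ always, and $W_1((\Psi_0)_\#\gamma_q,\rho)\le CM^{1-k^2}$.

\noindent The constant $C$ does not depend on $M$ or $J$.
\end{lemma}

The unused dimension is enough to store the whole input.

\begin{lemma}\label{lem:mark}
Let $Y\in\R^k$ be independent of $X$, and let $\Gamma$ be compact with $\overline{\dim}\,\Gamma\le k-1$. Under Assumption \ref{as:mu}(i), for each $\varepsilon>0$ there are an $\varepsilon$-Lipschitz map $e:\X\to B(0,\varepsilon)$ and an $\X$-valued decoder $D$ with
\[
\PP\big(D(Y+e(X))\ne X\big)\le\PP(Y\notin\Gamma)+\varepsilon .
\]
This bound uses the values of $D$ only on a Lebesgue null set.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
\emph{Step 1: control at one scale.} Let $s=\kappa_0L^{1-k}$, with a small constant $\kappa_0$ to be chosen in Step 2. Fix a smooth $\phi:\R^k\to[0,1]$ that equals $1$ on $B(0,1)$ and vanishes outside $B(0,2)$. Put $\phi_z=\phi((\cdot-z)/s)$, and suppose that
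\begin{equation}\label{eq:bump}
\sup_z\Big|\int\phi_z\,d(\nu_E-\rho)\Big|\le s^k .
\end{equation}
Then
\begin{equation}\label{eq:ball}
\nu_E(B(z,s))\le(4^k\Lambda+1)s^k\qquad\text{for all }z .
\end{equation}
Weak convergence is uniform over bounded, uniformly Lipschitz families of test functions. So there is $t_L>0$ such that $\Omega(\nu_E,\rho)\le t_L$ implies \eqref{eq:bump}.

For $W_1$ we may take $t_L=s^{k+1}/C\asymp L^{1-k^2}$, since $\phi_z$ is $(C/s)$-Lipschitz. The Hilbert space of the Laplace kernel is the Sobolev space $H^{(k+1)/2}(\R^k)$, in which $\|\phi_z\|\le Cs^{-1/2}$. For this MMD we may take $t_L=s^{k+1/2}/C$. In both cases $t_L\gtrsim L^{-k^2}$.

\emph{Step 2: a cube that is often covered.} Let $E\in\mathscr E_L$ satisfy \eqref{eq:ball}. For $w=(g,\xi)\in\R^{m+q}$ put
\[
u(w)=\Phi(g),\qquad H(w)=E(\iota(u(w)),\xi).
\]
The map $H$ is $CL$-Lipschitz, and $H_\#\gamma_{m+q}\le\nu_E/b$. Let $W(a)=\sum_{i\le k}a_iG_i$ and $F=H\circ W$. By \eqref{eq:rot}, $F$ is $CL$-regular on $\Delta_{k-1}$. Lemma \ref{lem:hit} and \eqref{eq:ball} show that each cube $Q$ of side $2s$ satisfies
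\[
\PP(\Sigma_{k-1}\cap Q\ne\emptyset)\le C(L/s)^{k-1}s^k=C\kappa_0 ,
\]
where $C$ does not depend on $\kappa_0$. Choose $\kappa_0$ so that this is at most $\epsilon$. Lemma \ref{lem:overlap} gives a cube $Q_*$ of side $s$ with $\PP(Q_*\subset F(\Delta_k))\ge\kappa/2$.

\emph{Step 3: the decoder fails over this cube.} Fix a decoder $D$ and $z\in Q_*$. The set
\[
\{u\in[0,1]^m:|\iota(u)-D(z)|<\delta\}
\]
has diameter at most $C\delta$. The field $u\circ W$ on $\Delta_k$ is $C$-regular and has marginals $U_m$. By Lemma \ref{lem:hit}, it visits this set with probability at most $C\delta^{m-k}$. Since $m>k$, we can fix a constant $\delta>0$ that makes this probability at most $\kappa/4$. Define
\[
\mathcal B=\{w:|\iota(u(w))-D(H(w))|\ge\delta\}.
\]
For each $z\in Q_*$, with probability at least $\kappa/4$, there is $a\in\Delta_k$ with $F(a)=z$ and $W(a)\in\mathcal B$. Integrate over $z$, and use the area formula and then \eqref{eq:rot}:
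\[
\frac\kappa4\,s^k\le\EE\int_{\Delta_k}1_{\mathcal B}(W(a))\,|\det\nabla F(a)|\,da\le CL^k\,\gamma_{m+q}(\mathcal B).
\]
Therefore
\[
\PP\big(|X-D(Z)|\ge\delta\big)\ge b\,\gamma_{m+q}(\mathcal B)\gtrsim(s/L)^k\asymp L^{-k^2}.
\]
Assumption \ref{as:c} gives the lower bound on $\mathcal R_\Omega$. Step 1 and \eqref{eq:lagr} give those on $\mathcal V_\Omega$.

\emph{Step 4: matching encoders.} Let $k\ge2$. Choose $M\asymp L$ so that the maps of Lemma \ref{lem:sampler} are $L/2$-Lipschitz. Put
\[
E(x,\xi)=\Psi_J(\xi)+e(x),
\]
where $e$ comes from Lemma \ref{lem:mark} with $Y=\Psi_J(\xi)$ and $\Gamma=\Gamma_J$. For small $\varepsilon$ we have $E\in\mathscr E_L$ and $R(E)\le C(L^{-k^2}+\varepsilon)$. As $J\to\infty$ and $\varepsilon\to0$, the laws $\nu_E$ stay in a compact set and converge weakly to $\rho$. Hence $\mathcal R_\Omega(L,t)\lesssim L^{-k^2}$ for every $t>0$. Letting $t\to0$ in \eqref{eq:lagr} gives the same bound for $\mathcal V_\Omega$.

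With $J=0$ we obtain instead $R(E)\le C\varepsilon$ and $W_1(\nu_E,\rho)\le CL^{1-k^2}+\varepsilon$. This proves that $\mathcal R_{W_1}$ vanishes above the stated threshold.

If $k=1$, the upper bound is that of Theorem \ref{thm:strong}. The vanishing follows from Lemma \ref{lem:mark} with $Y=0$ and $\Gamma=\{0\}$.
\end{proof}

\begin{corollary}\label{cor:gap}
Under Assumptions \ref{as:mu}--\ref{as:c}, every weak discrepancy satisfies, for $L\ge C$,
\[
\sup_{\lambda>0}\mathcal V_\Omega(L,\lambda)\asymp L^{-k^2},\qquad\mathcal R_\Omega(L,0)\asymp L^{-k}.
\]
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
By \eqref{eq:lagr}, the supremum equals $\lim_{t\downarrow0}\mathcal R_\Omega(L,t)$, and Theorem \ref{thm:weak} applies. The constraint $\Omega(\nu_E,\rho)=0$ means $\nu_E=\rho$. So $\mathcal R_\Omega(L,0)=\mathcal R_{TV}(L,0)$, and Theorem \ref{thm:strong} applies.
\end{proof}

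\begin{remark}
The smaller loss under MMD does not imply better generation. The decoder in Step 4 can be redefined $\rho$-almost everywhere without affecting the bound, so the generated law $D_\#\rho$ can even be a point mass. By contrast, every pair satisfies
\begin{equation}\label{eq:gen}
\|\mu-D_\#\rho\|_{TV}\le\PP(D(Z)\ne X)+\|\nu_E-\rho\|_{TV}.
\end{equation}
A weak penalty controls generation only when combined with some regularity of the decoder, as in \cite{Patrini}.
\end{remark}

Finally, we ask whether raising $k$ to the intrinsic dimension removes the price. On a closed manifold it does not. Let $\bar w_j(\X)$ denote the $j$-th Stiefel--Whitney class of the normal bundle, with $\bar w_0=1$.

\begin{theorem}\label{thm:manifold}
Let $\X\subset\R^d$ be a closed connected smooth submanifold of dimension $m\ge2$, and let $\mu$ have a density on $\X$ that is bounded above and away from zero. Suppose that $\bar w_j(\X)\ne0$. Under Assumptions \ref{as:rho} and \ref{as:c}, the conclusion of Theorem \ref{thm:strong} holds for every $k\le m+j$.
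\end{theorem}

This covers $k=m$ for all such manifolds and $k=3$ for the Klein bottle. For real projective spaces whose dimension $m$ is a power of two, it covers all $k\le2m-1$ \cite{MS}.

\begin{proof}[Proof of Theorem \ref{thm:manifold}]
Step 4 of the proof of Theorem \ref{thm:strong} uses only part (i) of Assumption \ref{as:mu}, and works for every $k$. It remains to supply (P1) and (P2).

Let $\mathcal C$ be the space of unordered pairs of distinct points of $\X$. Let $w\in H^1(\mathcal C;\mathbb F_2)$ be the class of its double cover by ordered pairs. A theorem of Wu \cite{Wu,McCrory} states that $\bar w_j(\X)\ne0$ implies $w^{m+j}\ne0$. Thus $w^k\ne0$. By Thom's theorem \cite{Thom}, every mod $2$ homology class is the image of the fundamental class of a closed manifold. So there is a smooth map from a closed $k$-manifold to $\mathcal C$ under which $w^k$ pulls back to a nonzero class.

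Let $K$ be the induced double cover. It carries a smooth map $x:K\to\X$ with $x(a)\ne x(-a)$. An odd map $K\to\R^k$ is a section of the sum of $k$ copies of the associated line bundle. The top Stiefel--Whitney class of this sum is the pullback of $w^k$, so the section has a zero. With $\omega(a)=(x(a)-x(-a))/|x(a)-x(-a)|$, this gives (P1).

For (P2), put $\mathsf x(a,g)=\pi(x(a)+\varepsilon\Phi(g))$ for $g\in\R^d$. Here $\pi$ is the nearest point projection onto $\X$ and $\varepsilon$ is a small constant. The separation follows from compactness of $K$. The density bound holds because $\pi$ is a smooth submersion on a compact tubular neighbourhood.
\end{proof}

\section{Conclusion}

A Lipschitz encoder can match the latent law exactly, or it can allow reconstruction with arbitrarily small error. Under compression it cannot do both. The unavoidable error has order $L^{-k}$ when the latent law is enforced by a strong divergence, and order $L^{-k^2}$ when it is enforced by a weak one. The lower bounds survive any amount of data, encoder noise and decoder capacity.

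\section{Future Work}

Our lower bounds cover Gaussian latent laws and deterministic encoders. The matching constructions use a compactly supported latent law and noise, with $O(\log^2L)$ noise variables in Theorem \ref{thm:weak}. We do not know whether deterministic encoders attain $L^{-k^2}$ in every data dimension.

We have not tracked the dependence of the constants on $k$, which matters when $L$ is moderate and $k$ is large. It would also be useful to find the weak exponent in the range of Theorem \ref{thm:manifold}, and to see how a bound on the size of the networks moves the optimal value between the two laws.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:hit}]
Put $u(a)=\min\{1,(2-|F(a)-z|/s)_+\}$, $p=k+1$ and $h=s/A\le1$. Since $p>j$, Morrey's inequality at scale $h$ gives
\[
\|u\|_\infty^p\le Ch^{-j}\int_K\big(|u|^p+h^p|\nabla u|^p\big).
\]
The left side equals $1$ on the event in question. Almost everywhere, the integrand is at most
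\[
\big(1+A^{-p}\|\nabla F(a)\|^p\big)\,1\{|F(a)-z|\le2s\}.
\]
Take expectations and use regularity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
Let $\nu$ be the law of $Z$. Let $O$ be the union of all open balls $B$ with $\sigma(B)>\Lambda'\Leb(B)$. The Vitali covering lemma gives $\Leb(O)\le3^l\|\sigma\|/\Lambda'$. Hence $\nu(O)\le(3^l+1)\|\sigma\|$, and the $1$-Lipschitz function $r=\dist(\cdot,O^c)$ is bounded by $C_l$. Put
\[
Z^*=Z+\frac{r(Z)}{2\sqrt l}\,\eta .
\]
This is a $C_l$-Lipschitz function of $(Z,\eta)$, and $Z^*=Z$ unless $Z\in O$.

Every open ball $B$ that meets $O^c$ satisfies $\nu(B)\le2\Lambda'\Leb(B)$. Covering subsets of $O^c$ by such balls shows that $\nu|_{O^c}\le C_l\Lambda'\Leb$.

Given $Z=z\in O$, the density of $Z^*$ at $y$ is at most $C_l\,r(z)^{-l}\,1\{|y-z|\le r(z)/2\}$. Where the indicator is nonzero, we have $r(z)/2\le r(y)\le3r(z)/2$. The contribution of $O$ to the density of $Z^*$ therefore vanishes off $O$. At $y\in O$ it is at most
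\[
C_l\,r(y)^{-l}\,\nu\big(B(y,2r(y))\big)\le C_l\Lambda',
\]
because this ball meets $O^c$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:digits}]
After a change of scale and origin, assume that $\X\subset[0,1/2)^d$. For $v\in[0,1/2]^d$, let $\mathcal A$ be the set of $x\in\X$ such that, for all $j\ge1$, every coordinate of $x+v$ is at distance at least $4^{-j}/J$ from $2^{-j}\mathbb Z$. This set is compact. For uniform $v$, a given $x$ lies outside it with probability at most $\sum_j2d\,2^{-j}/J=2d/J$. Fix $v$ with $\mu(\mathcal A)\ge1-2d/J$.

Let $e_j(x)\in\{0,\dots,2^d-1\}$ list the $j$-th binary digits of the coordinates of $x+v$, and put
\[
\psi_*(x)=\sum_{j\ge1}e_j(x)\,4^{-dj}.
\]
This Borel map is injective and increasing for the lexicographic order of the digits. Its values lie in a Cantor set of box dimension $1/2$. Since $\mu$ has no atoms, the distribution function $F$ of $\psi_*(X)$ is continuous. Thus $f_*=F\circ\psi_*$ has the properties required in (b).

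Suppose that the digits of $x,y\in\mathcal A$ first differ at position $j$. Then $|x-y|\ge4^{-j}/J$ and $|\psi_*(x)-\psi_*(y)|\le4^{1-j}$. All points between $x$ and $y$ in the lexicographic order lie in one cube of side $2^{1-j}$. Assumption \ref{as:mu}(i) therefore gives $|f_*(x)-f_*(y)|\le C4^{-j}$. So $\psi_*$ and $f_*$ are $CJ$-Lipschitz on $\mathcal A$. Extend these restrictions to $\X$ with the same constants, and truncate to $[0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fold}]
For $0<h\le1/2$ we first fold $[0,M]\times[0,h]$ onto $[0,1]\times[0,Mh]$. Divide the latter rectangle into $M$ horizontal lanes of height $h$. For $t\in[0,h]$, consider the polygonal path that starts at $(0,t)$ and runs through the lanes in turn, as follows.
\begin{itemize}
\item In an odd lane $i$ it runs to the right at height $(i-1)h+t$. If $i<M$, it turns upwards at abscissa $1-t$. If $i=M$, it stops at abscissa $1$.
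\item In an even lane $i$ it runs to the left at height $ih-t$, and turns upwards at abscissa $h-t$.
\end{itemize}
At each turn these paths are nested. For $0<t<h$ they are disjoint and fill the rectangle up to a null set.

The horizontal pieces have lengths $1-t,\ 1-h,\dots,1-h,\ 1-h+t$. The $M-1$ vertical pieces alternately have lengths $2(h-t)$ and $2t$. Each path thus has length $M$. The arc length up to any corner is affine in $t$, with slope $-1$ or $-3$.

Send $(y,t)$ to the point at arc length $y$ on path $t$. This map is continuous and piecewise affine. Its $y$-derivative is a unit tangent vector. Its $t$-derivative has normal component $\pm1$ and tangential component at most $4$ in absolute value. So it preserves area, is injective outside a null set, and is Lipschitz with an absolute constant.

Apply this fold to the pairs of coordinates $(i,k)$, for $i=1,\dots,k-1$ in turn, with $h=M^{i-k}$. The composition is $P_M$.
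\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:overlap}]
Choose a closed ball that contains $\Sigma_k$ with probability at least $1-\epsilon$. Let $\tilde H$ be $H$ followed by the nearest point projection onto this ball.

\emph{Forms attached to a grid.} Fix a smooth nondecreasing $\vartheta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[s,\infty)$. Put $\vartheta_i=\vartheta(\cdot-is)$. On the line, attach the function $\vartheta_{i-1}-\vartheta_i$ to the vertex $is$, and the form $\dd\vartheta_i$ to the edge $[is,(i+1)s]$.

A $j$-cell $\tau$ of the cubical grid of side $s$ in $\R^k$ is a product of such vertices and edges. Let $\alpha_\tau$ be the wedge product of the attached forms. It is a $j$-form supported in a cube of side $2s$. If $j=k$, it is supported in $\tau$ and has integral $1$. The functions $\alpha_v$ attached to the vertices sum to $1$.

The forms $\alpha_\tau$ are linearly independent, and $\dd\alpha_\tau$ is a signed sum of at most $2k$ of them. Write $\dd\tau$ for the corresponding signed sum of $(j+1)$-cells. Then $\dd\dd\tau=0$. Each edge occurs in $\dd v$ for exactly two vertices $v$, with opposite signs.

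\emph{Cochains.} A $j$-cochain is a real Borel function $\beta$ on $(\R^N)^{j+1}$. Define its coboundary and its size by
\[
\partial^*\beta(g_0,\dots,g_{j+1})=\sum_i(-1)^i\beta(g_0,\dots,\widehat{g_i},\dots,g_{j+1}),\qquad[\beta]=\PP\big(\beta(G_0,\dots,G_j)\ne0\big).
\]
The size is subadditive. Suppose that $\partial^*\beta=0$. If $j=0$, then $\beta$ is constant. If $j\ge1$, then $\beta=\partial^*h$ for $h=\beta(g_*,\cdot)$ and any $g_*$. By Fubini's theorem, $g_*$ can be chosen so that $[h]\le[\beta]$.

For a $j$-cell $\tau$, let $I(\tau)(g_0,\dots,g_j)$ be the integral of $\alpha_\tau$ over the Lipschitz simplex $a\mapsto\tilde H(\sum_ia_ig_i)$, $a\in\Delta_j$. Extend $I$ linearly. Stokes' theorem gives
\[
\partial^*I(\tau)=I(\dd\tau).
\]
Since $\tilde H$ is bounded, only finitely many $I(\tau)$ are nonzero. For $j<k$, the inclusion $\Sigma_j\subset\Sigma_{k-1}$ and the hypothesis give $[I(\tau)]\le2\epsilon\le\kappa$.

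\emph{Some $k$-cell has $[I(\tau)]>\kappa$.} Suppose not. For $j=k,k-1,\dots,1$ and each $j$-cell $\tau$, we construct a $(j-1)$-cochain $h(\tau)$ such that
\[
I(\tau)=\partial^*h(\tau)+h(\dd\tau),\qquad[h(\tau)]\le(2k+1)^{k-j}\kappa ,
\]
and only finitely many $h(\tau)$ are nonzero. Here $h$ is extended linearly, and $\dd\tau=0$ when $j=k$.

Assume that this has been done in all dimensions above $j\ge0$. For a $j$-cell $\tau$ put $\beta=I(\tau)-h(\dd\tau)$. Then
\[
\partial^*\beta=I(\dd\tau)-\partial^*h(\dd\tau)=h(\dd\dd\tau)=0,\qquad[\beta]\le(2k+1)^{k-j}\kappa .
\]
If $j\ge1$, take $h(\tau)=\beta(g_*,\cdot)$ as above. It vanishes when $\beta$ does, so the induction continues. If $j=0$, then $\beta$ is a constant of size at most $1/2$, and so $\beta=0$. Thus $I(v)=h(\dd v)$ for every vertex. Summing over the vertices gives $1=0$, a contradiction.

\emph{Conclusion.} Let $Q_*$ be a $k$-cell with $[I(Q_*)]>\kappa$. With probability at least $\kappa-(k+2)\epsilon=\kappa/2$, three events occur together: $I(Q_*)\ne0$; $\tilde H=H$ on the random $k$-simplex; and none of its $k+1$ facets has an image that meets $Q_*$. The degree of the simplex is then constant over $Q_*$ and equals $\pm I(Q_*)\ne0$. Hence $Q_*\subset\Sigma_k$.
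\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sampler}]
In every dimension there is a bi-Lipschitz, volume-preserving map from the unit ball onto a cube \cite{GHKR}. It therefore suffices to treat the case where $\rho$ is uniform on the unit ball.

The same fact provides a Lipschitz map $h:\R^{k-1}\to S^{k-1}$ that is $\mathbb Z^{k-1}$-periodic and sends the uniform law modulo $1$ to the uniform law. Indeed, apply $t\mapsto2\dist(t,\mathbb Z)$ to each coordinate, and map the cube onto a ball. Map that ball onto the hemisphere $\{z_2\ge0\}$ by the radial equal-area map. Finally, double the polar angle in the $(z_1,z_2)$-plane. Each step is Lipschitz and preserves uniform laws.

\emph{Words.} Put $s_\ell=2^\ell M^{1-k}$ and $N_\ell=(k+2)\ell$. The \emph{levels} are $\ell=0,\dots,\bar\ell$, where $\bar\ell\ge1$ is the first index with $s_{\bar\ell}\ge1$. A \emph{word} of level $\ell$ is a variable
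\[
\sum_{j=1}^{N_\ell}2^{-j}\,\varphi(M\zeta_j/s_\ell)+2^{-N_\ell}u,\qquad\varphi(t)=\min\{1,(1+t)_+/2\}.
\]
Its \emph{switches} $\zeta_j$ are uniform on $[-1,1]$, and its \emph{tail} $u$ is uniform on $[0,1]$. All these noise variables, in all words, are independent. A word takes values in $[0,1]$ and is $CM/s_\ell$-Lipschitz.

Call a switch of level $\ell$ \emph{undecided} if $M|\zeta|<s_\ell$. Any other switch contributes a binary digit that is given by its sign. For each level $\ell$, let $\theta_\ell\in\R^{k-1}$ be a vector in which every coordinate is a sum of $k-1$ separate words of that level.

\emph{The radius.} Give each switch $\zeta$ of level $\ell$ the score $(M|\zeta|+s_\ell)/4$. Let $T'$ be the $(k-1)$-th smallest of all scores. With further independent noise $v\sim U_k$, put
\[
T=\min\{T',\ \max_iv_i\}\in[0,1].
\]
This is an $M$-Lipschitz function of the noise.

Each score has density at most $4/M$. No score is below $s_0/2$, because level $0$ has no switches. For $t\ge s_0/2$, the number of scores that can be at most $t$ is $N(t)\le C\log^2(4t/s_0)$. If $T'=t$, then one score equals $t$ and $k-2$ others are at most $t$. So the density of $T'$ is at most
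\[
N(t)^{k-1}\,\frac4M\Big(\frac{4t}M\Big)^{k-2}=4^{k-1}N(t)^{k-1}\,\frac{s_0}t\,t^{k-1}\le Ct^{k-1}.
\]
The distribution function $F$ of $T$ therefore satisfies, on $[0,1]$,
\begin{equation}\label{eq:radius}
t^k\le F(t)\le Ct^k,\qquad F'(t)\le Ct^{k-1}.
\end{equation}
Hence $F^{1/k}$ is $C$-Lipschitz. The variable $S=F(T)^{1/k}$ satisfies $S\le CT$ and $S^k\sim U_1$.

\emph{An exact sampler.} For $\ell\ge1$, let $\chi_\ell$ be the trapezoidal function that equals $1$ on $[s_\ell,s_{\ell+1}]$ and $0$ outside $(s_{\ell-1},s_{\ell+2})$. Let $\chi_0$ equal $1$ on $[0,s_1]$, equal $0$ on $[s_2,\infty)$, and be linear in between. Call a level \emph{active} if $\chi_\ell(T)>0$. At most three levels are active, and at least one has $\chi_\ell(T)=1$. Put
\[
\theta=\sum_\ell\chi_\ell(T)\,\theta_\ell,\qquad\Psi=S\,h(\theta).
\]
An active level has $T\le4s_\ell$. So, almost everywhere on the box of noise variables,
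\begin{equation}\label{eq:lip}
\|\nabla\Psi\|\le CM+CT\sum_{\ell\text{ active}}M/s_\ell\le CM .
\end{equation}
An undecided switch of an active level $\ell$ has score less than $s_\ell/2=s_{\ell-1}<T\le T'$. By the definition of $T'$,
\begin{equation}\label{eq:few}
\text{the active levels together contain at most $k-2$ undecided switches.}
\end{equation}
Condition on $v$ and on the absolute values of all switches. This fixes $T$, $S$ and the set of undecided switches. Choose a level with $\chi_\ell(T)=1$. By \eqref{eq:few}, each coordinate of $\theta_\ell$ contains a word without undecided switches. This word is conditionally uniform on $[0,1]$ and independent of all other words. So $\theta$ is conditionally uniform modulo $1$. It follows that $\Psi$ is uniform on the ball.

\emph{Removing one dimension.} Put $p_\ell=2^{-N_\ell}s_\ell/M\le1$. For $J\ge1$, define a staircase function on $[0,1]$ as follows. On the first fraction $1-p_\ell$ of each interval $[i/J,(i+1)/J]$ it equals $i/J$. On the rest of the interval, which we call a ramp, it rises linearly to $(i+1)/J$. Obtain $\Psi_J$ from $\Psi$ by passing each tail of level $\ell$ through this staircase. Obtain $\Psi_0$ by setting all tails to zero.

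Since $2^{-N_\ell}/p_\ell=M/s_\ell$, the modified words are still $CM/s_\ell$-Lipschitz. So \eqref{eq:lip} holds for every $\Psi_J$. Also, $\Psi_J\to\Psi$ uniformly as $J\to\infty$.

Suppose that $J=0$, or that no tail of an active level lies on a ramp. By \eqref{eq:few}, $\Psi_J$ is then determined by $T$, by the values of $\varphi$ at no more than $k-2$ switches, and by data from a finite set. For each choice of the finite data, the dependence on these $k-1$ real variables is Lipschitz. So $\Psi_J$ lies in a fixed finite union $\Gamma_J$ of Lipschitz images of $[0,1]^{k-1}$.

By \eqref{eq:radius}, level $\ell$ is active with probability at most $Cs_\ell^k$. The tails are independent of $T$. Moreover,
\[
\sum_\ell s_\ell^{k+1}2^{-N_\ell}=s_0^{k+1}\sum_\ell2^{-\ell}\le2M^{1-k^2}.
\]
Consequently
\[
\PP(\Psi_J\notin\Gamma_J)\le C\sum_\ell s_\ell^k\,p_\ell\le CM^{-k^2},\qquad
\EE|\Psi_0-\Psi|\le C\sum_\ell s_\ell^k\cdot s_\ell2^{-N_\ell}\le CM^{1-k^2}.
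\]
Generating the uniform variables from Gaussian ones by means of $\Phi$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mark}]
Take $\mathcal A$ and $\psi$ from Lemma \ref{lem:digits}, with $\mu(\mathcal A)\ge1-\varepsilon$. Call $v\in\R^k$ \emph{ambiguous} for $(x,y)\in\mathcal A\times\Gamma$ if
\[
y+\psi(x)v=y'+\psi(x')v\quad\text{for some }(x',y')\in\mathcal A\times\Gamma\text{ with }x'\ne x .
\]
Such a vector has the form $(y'-y)/(\psi(x)-\psi(x'))$. For fixed $(x,y)$, these vectors form a locally Lipschitz image of a subset of $\Gamma\times\psi(\mathcal A)$. The image has Hausdorff dimension at most $k-1/2$, so it is Lebesgue null.

The set of ambiguous triples $(x,y,v)$ is $\sigma$-compact. By Fubini's theorem, for almost every $v$ there is probability zero that $(X,Y)\in\mathcal A\times\Gamma$ and $v$ is ambiguous for $(X,Y)$. Choose such a $v$ so small that $e=\psi v$ has the required bounds.

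The set $\Gamma+\psi(\mathcal A)v$ is compact, and it is null by the same dimension count. For $z$ in this set, let $D(z)$ be the point $x'\in\mathcal A$ that minimizes $\psi(x')$ subject to $z-\psi(x')v\in\Gamma$. This is a Borel map, since the minimum is lower semicontinuous in $z$. Elsewhere, let $D$ be any $\X$-valued Borel map. Then $D(Y+e(X))=X$ almost surely on the event $\{X\in\mathcal A,\ Y\in\Gamma\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sample}]
The constants in Theorem \ref{thm:strong} are uniform over $\mathcal H$. We use the classical fact that the minimax TV risk over $\mathcal H$ has order $n^{-\alpha/(2\alpha+m)}$, and that this order is attained by a minimum distance estimate $\hat\mu$ with values in a finite subset of $\mathcal H$ \cite{Yatracos,YB}.

Theorem \ref{thm:strong} gives the lower bound $L^{-k}$. By \eqref{eq:gen}, the loss is also at least the TV error of the estimate $\hat D_\#\rho$ of $\mu$. This gives the second term.

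For the upper bound, use the pair constructed in Theorem \ref{thm:strong} for the law $\hat\mu$. Under $\hat\mu$ its loss is at most $CL^{-k}$. Replacing $\hat\mu$ by $\mu$ increases each of the two terms of the loss by at most $\|\hat\mu-\mu\|_{TV}$.
\end{proof}

\end{document}
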